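\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{proposition}[theorem]{\sffamily Proposition}
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\sffamily Definition}
\newtheorem{remark}[theorem]{\sffamily Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\VA}{\mathbf A}\newcommand{\VB}{\mathbf B}
\newcommand{\VE}{\mathbf E}\newcommand{\VG}{\mathbf G}
\newcommand{\VH}{\mathbf H}\newcommand{\VP}{\mathbf P}
\newcommand{\VQ}{\mathbf Q}\newcommand{\VR}{\mathbf R}
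\newcommand{\VS}{\mathbf S}\newcommand{\VW}{\mathbf W}
\newcommand{\Va}{\mathbf a}\newcommand{\Vb}{\mathbf b}
\newcommand{\Ve}{\mathbf e}\newcommand{\Vg}{\mathbf g}
\newcommand{\Vh}{\mathbf h}\newcommand{\Vt}{\mathbf t}
\newcommand{\Vu}{\mathbf u}\newcommand{\Vv}{\mathbf v}
\newcommand{\Vx}{\mathbf x}\newcommand{\Vy}{\mathbf y}
\newcommand{\Vz}{\mathbf z}
\newcommand{\Vxi}{\boldsymbol\xi}\newcommand{\Veta}{\boldsymbol\eta}
\newcommand{\Vmu}{\boldsymbol\mu}

\title{Sharp limits of approximate support recovery under noise folding\\
for a class of light-tailed noise laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear measurements are needed to find all but a vanishing
fraction of the support of a sparse signal that is corrupted by i.i.d.\ noise
before it is measured. The noise belongs to a class of symmetric log-concave laws
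containing the uniform law and the densities proportional to $e^{-|t|^p}$, $p\ge2$.
For $s$-sparse signals in $\R^n$ with non-zero entries of modulus at least $d$,
define $K$ by $K\,\I(d/K)=\log(n/s)$, where $\I$ is the Cram\'er transform of the
noise. If $s=o(n)$, $K\to\infty$ and $sK\log(n/s)=o(n)$, then the normalized
minimax Hamming risk, optimized over all random $m\times n$ matrices and all
decoders, is $(1-mK/n)_++o(1)$. The threshold $m=n/K$ agrees with the classical
noise folding prediction for $d\gg\log(n/s)$, and lies below it for
$d=O(\log(n/s))$ unless the noise is Gaussian. When $\log K=o(\log(n/s))$, it is
attained by a matrix with two non-zero entries per column and the global minimizer
of a non-convex multi-penalty functional with a quadratic noise penalty. For
uniform noise and $1\ll d\ll\log(n/s)$, Gaussian matrices miss the threshold by an
unbounded factor with every decoder.
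\end{abstract}

\section{Introduction}

A signal is often noisy before it reaches the sensor. Compressing it then mixes
the noise of many coordinates into each measurement, an effect called noise
folding \cite{ACE11,DLTB12}. The standard model is
\begin{equation}\label{eq:model}
  \VA(\Vu^\dagger+\Vv)+\Vxi=\Vy ,
\end{equation}
with an $s$-sparse signal $\Vu^\dagger\in\R^n$, a matrix $\VA\in\R^{m\times n}$,
pre-measurement noise $\Vv$ and post-measurement noise $\Vxi$. Suppose that the
entries of $\Vv$ are i.i.d.\ with variance $\sigma^2$, and that the non-zero entries
of $\Vu^\dagger$ have modulus at least $d$. Folding multiplies the noise variance
by $n/m$. If the folded noise is treated as Gaussian, locating most of the support
should therefore take
\begin{equation}\label{eq:classical}
  m_{\rm cl}=\frac{2\sigma^2\,n\log(n/s)}{d^2}
\end{equation}
measurements.

Multi-penalty regularization \cite{NP14,GN16,KMN21} seeks to use more information
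about the noise. It estimates $\Vv$ together with the signal by solving
\begin{equation}\label{eq:mp}
  \min_{\Vu,\Vv\in\R^n}\ \frac12\|\VA(\Vu+\Vv)-\Vy\|_2^2
  +\frac\alpha q\|\Vu\|_q^q+\frac\beta p\|\Vv\|_p^p .
\end{equation}
The exponent $p\ge2$ corresponds to a noise density proportional to $e^{-|t|^p}$,
and $p=\infty$ to uniform noise. Kereta, Maly and Naumova \cite{KMN21} restrict
their study to $p=2$, because this choice performed best in the experiments of
\cite{NP14} even for uniform noise, and they leave other noise types for future
research. This raises three questions. Can the shape of the noise be used to beat
\eqref{eq:classical}? By how much? Does doing so require a penalty with $p\ne2$?

\subsection{Contribution}

We answer these questions asymptotically for a class of noise laws that covers
$2\le p\le\infty$. Errors are counted in Hamming distance, the matrix may be random
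but does not depend on the signal, and the upper bounds are stated for $\Vxi=0$.

Let $\I$ be the Cram\'er transform of the noise, and let $K$ solve
$K\,\I(d/K)=\log(n/s)$. Theorem~\ref{thm:main} shows that, for $s=o(n)$,
$K\to\infty$ and $sK\log(n/s)=o(n)$, the best matrix and decoder recover the
fraction $\min\{1,mK/n\}$ of the support. The rate at which $K$ grows is
arbitrary. The theorem thus includes the moderate compression ratios
$1\ll n/m\lesssim\log(n/s)$, for which the Gaussian approximation gives the wrong
answer. For example, for noise uniform on $[-1,1]$ and $1\ll d\ll\log(n/s)$ the
threshold is $n/d$, without a logarithm.

The gain comes from the choice of the matrix. If $\log K=o(\log(n/s))$, the optimum
is attained by a very sparse matrix and the global minimizer of \eqref{eq:mp} with
$p=2$ and any $0<q<1$ (Theorem~\ref{thm:array}). In contrast, in the range
$m=o(n)$, $m=O(n/d)$, no decoder beats \eqref{eq:classical} if the whitened matrix
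is incoherent and has balanced columns (Theorem~\ref{thm:coh}).

Most of the work goes into the lower bound. It concerns an arbitrary
$m$-dimensional projection of a product measure, on events of probability about
$s/n$. We prove it by absorbing an entry of the signal into an exponential tilt of
the noise. The tilt reproduces this entry only on average, and the random
remainder is cancelled exactly on a reserved set of coordinates.

\subsection{Related Work}

The factor $n/m$ is derived in \cite{ACE11,DLTB12} from the covariance of
$\VA\Vv$. The closest lower bound known to us is \cite[Theorem 3.3]{ASZ10}. It
shows that exact support recovery needs order $\sigma^2n\log(n)/d^2$ measurements
when the matrix and the noise are both Gaussian. Price and Woodruff \cite{PW11}
use Gaussian pre-measurement noise to obtain lower bounds for sparse approximation
with arbitrary matrices, up to constant factors. Decoders that damp noise folding
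are studied in \cite{PAF15,NP14,GN16}, and \cite{KMN21} proves local linear
convergence of two solvers for \eqref{eq:mp}. These papers do not identify the
optimal number of measurements.

Sharp thresholds for support recovery are known without compression, for Gaussian
noise \cite{BNST18} and for generalized Gaussian tails \cite{GS20}. Gaussian
matrices with post-measurement noise are treated in \cite{NT20}. Also for
post-measurement noise, \cite{WWR10} quantifies the loss caused by sparsifying the
matrix, and \cite{JHF11} exploits uniform noise through an $\ell_p$ fidelity term
and oversampling. In our setting sparsity of the matrix is an advantage, and a
quadratic penalty suffices.

We use several known tools. The lower bound relies on the leverage score
reweighting of Cohen et al.\ \cite{CLMMPS15}, on the partition theorem of Marcus,
Spielman and Srivastava \cite{MSS15}, and on the classical change of measure from
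large deviation theory and strong converses. The constructions isolate non-zero
entries by random hashing, as in \cite{CCF04}, and locate them by row and column
sums, as in array group testing \cite{PS94}.

\subsection{Notation}

Matrices and vectors are set in boldface. The columns of $\VA$ are $\Va_j$, and
$\VA_T$ consists of the columns indexed by $T\subset[n]=\{1,\dots,n\}$. We write
$\Ve_j$ for the standard basis vectors, $\|\cdot\|$ for the spectral norm,
$\preceq$ for the semidefinite order and $\circ$ for the entrywise product. A
non-zero entry of $\Vu^\dagger$ is called a spike. The noise law is fixed, the
parameters $m,s,d$ depend on $n$, and limits refer to $n\to\infty$. The symbols
$O_\PP$ and $o_\PP$ denote orders in probability. Constants $c,C>0$ depend only on
quantities that are declared fixed. Throughout,
\[
  L=\log(n/s).
\]

\section{Main Results}

Let the entries of $\Vv$ be independent copies of a random variable $v$ with law
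$\nu$ and variance $\sigma^2$. Set
\[
  \Lambda(\theta)=\log\E e^{\theta v},\qquad
  \I(x)=\sup_{\theta\in\R}\big(\theta x-\Lambda(\theta)\big),\qquad
  \omega=\sup\supp\nu\in(0,\infty].
\]
We first specify the noise laws and the loss.

\begin{definition}\label{def:adm}
The law $\nu$ is \emph{admissible} if
\begin{enumerate}[label=(\alph*),nosep]
\item it has a density $f=f(0)e^{-V}$ with $V:\R\to[0,\infty]$ even and convex,
\item $\omega<\infty$, or $V$ grows at most polynomially,
\item $\Lambda$ is finite and $\Lambda''$ is non-increasing on $[0,\infty)$.
\end{enumerate}
\end{definition}

\begin{remark}
Condition (c) is the one-site GHS inequality. It holds whenever $V$ is even,
continuously differentiable and unbounded, with $V'$ convex on $[0,\infty)$
\cite{EMN76}. Hence the law with density proportional to $e^{-|t|^p}$ is admissible
for $2\le p<\infty$. Letting $p\to\infty$ gives (c) for the uniform law on
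$[-1,1]$, which is therefore admissible too.
\end{remark}

By (c), the function $\I'=(\Lambda')^{-1}$ is convex on $[0,\omega)$ and vanishes
at zero. Consequently,
\begin{equation}\label{eq:mono}
  \frac{\I(x)}{x^2}\ \text{ is non-decreasing on }(0,\infty),\qquad
  \lim_{x\to0}\frac{\I(x)}{x^2}=\frac1{2\sigma^2},\qquad
  \Lambda(\theta)\le\frac{\sigma^2\theta^2}2 .
\end{equation}
Here $\I=\infty$ on $[\omega,\infty)$, and $\I(x)/x$ increases continuously from
$0$ to $\infty$ on $(0,\omega)$. There is thus a unique $K>0$ with
\begin{equation}\label{eq:K}
  K\,\I(d/K)=L .
\end{equation}
Informally, $K$ is the number of noise entries whose sum reaches the level $d$ with
probability $s/n$.

\begin{definition}
Let $\mathcal U_{s,d}$ be the set of vectors in $\R^n$ with at most $s$ non-zero
entries, each of modulus at least $d$. Consider \eqref{eq:model} with $\Vxi=0$. The
\emph{risk} of a random matrix $\VA$, independent of $\Vv$, and a decoder
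$\widehat S=\widehat S(\VA,\Vy)\subset[n]$ is
\[
  \sup_{\Vu^\dagger\in\,\mathcal U_{s,d}}\ \frac1s\,
  \E\,\big|\widehat S\,\triangle\,\supp(\Vu^\dagger)\big| .
\]
We denote by $\mathcal R_m$ its infimum over all random matrices with at most $m$
rows and all decoders.
\end{definition}

The decoder $\widehat S=\emptyset$ has risk one. Our main result determines
$\mathcal R_m$.

\begin{theorem}\label{thm:main}
Let $\nu$ be admissible, $s=o(n)$ and $K\to\infty$. Then, for every sequence
$m=m(n)$,
\[
  \mathcal R_m\ \ge\ \Big(1-\frac{mK}{n}\Big)_+-o(1).
\]
If moreover $sKL=o(n)$, then
\[
  \mathcal R_m\ =\ \Big(1-\frac{mK}{n}\Big)_++o(1).
\]
In this case $\mathcal R_m\to0$ if and only if $m\ge(1-o(1))\,n/K$.
\end{theorem}

\begin{remark}
\begin{enumerate}[label=(\roman*),nosep]
\item The condition $sKL=o(n)$ says that $n/K$ is much larger than $s\log(n/s)$,
the usual number of measurements in compressed sensing. It describes the regime in
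which the noise is the limiting factor.
\item The lower bound remains valid for any $\Vxi$ independent of $\Vv$, since its
proof can be carried out conditionally on $\Vxi$.
\end{enumerate}
\end{remark}

The next two subsections contain the ingredients of the proof, which is completed
in Section~\ref{app:main}.

\subsection{Lower Bound}

The first step removes the coordinates that a matrix observes too well. The
following statement is due to \cite{CLMMPS15}. A short proof is included in
Section~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Let $\VA\in\R^{m\times n}$ and $\tau>0$. There is a matrix
$\VW=\operatorname{diag}(w_1,\dots,w_n)$ with $0\le w_j\le1$, and $w_j=1$ for all
but at most $m/\tau$ indices, with the following property. If $\VB$ has orthonormal
rows and $\ker\VB=\ker\VA\VW$, then $\|\Vb_j\|_2^2\le\tau$ for all $j$.
\end{lemma}

The second step is the central one. It shows that a spike at any remaining
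coordinate can be imitated by the noise.

\begin{proposition}\label{prop:hide}
Let $\nu$ be admissible, and fix $\eps,\delta\in(0,1)$ and $\kappa\in[0,1]$. Let
$L\to\infty$ and $\tau\to0$, put $\bar x=(\kappa+\delta)d\tau$, and assume
\begin{equation}\label{eq:budget}
  (1+\delta)\,d^2\tau\,\frac{\I(\bar x)}{\bar x^2}\le(1-3\eps)L .
\end{equation}
Let $\VW$ be diagonal with entries $w_j\in[0,1]$, and let $\VB$ have orthonormal
rows and $\ker\VB=\ker\VA\VW$. Suppose that
\[
  w_i=1,\qquad \max_j\|\Vb_j\|_2^2\le\tau,\qquad
  \max_{j\ne i}|\Vb_i^\top\Vb_j|\le\kappa\tau .
\]
Then, uniformly in $\VA$, $\VW$, $i$ and the Borel set $E$,
\begin{equation}\label{eq:hidden}
  \PP(\VA\Vv+d\Va_i\in E)\le e^{(1-\eps)L}\,\PP(\VA\Vv\in E)+o(1).
\end{equation}
\end{proposition}

The proof is in Section~\ref{app:hide}. Since a spike has about $e^L$ possible
positions, \eqref{eq:hidden} prevents a decoder from finding it. The next lemma,
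proved in Section~\ref{app:risk}, makes this precise.

\begin{lemma}\label{lem:risk}
Let $s=o(n)$ and fix $\eps>0$. There is a prior on $\mathcal U_{s,d}$, independent
of $\VA$, with the following property. If \eqref{eq:hidden} holds uniformly for all
but $n_0$ indices $i$, then under this prior every decoder satisfies
\[
  \frac1s\,\E\,\big|\widehat S\,\triangle\,\supp(\Vu^\dagger)\big|
  \ge1-\frac{n_0}{n}-o(1).
\]
\end{lemma}

\subsection{Optimal Matrices and Multi-Penalty Decoding}\label{sec:array}

Fix $\eps\in(0,1/4)$ and set
\[
  k=\lfloor(1-\eps)^3K\rfloor,\qquad h=\lceil k/\eps\rceil,\qquad
  N=kh,\qquad M=k+h .
\]
Permute the coordinates uniformly at random, and form
$\min\{\lfloor m/M\rfloor,\lfloor n/N\rfloor\}$ disjoint blocks of $N$ coordinates.
Arrange each block as an array with $h$ \emph{short lines} of length $k$, crossed by
$k$ \emph{long lines} of length $h$. The matrix $\VA_\gamma$ measures the sum along
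each short line, and $\gamma>0$ times the sum along each long line. Coordinates
outside the blocks are not measured. Thus $\VA_\gamma$ has at most $m$ rows and at
most two non-zero entries per column. The matrix $\VA_1$ is binary, and changing
$\gamma$ only reweights the data.

The \emph{line decoder} selects the short lines whose sums exceed $(1-\eps/2)d$ in
modulus. It returns their intersections with the long line of the same block whose
sum has the largest modulus.

\begin{theorem}\label{thm:array}
Let $\nu$ be admissible, $s=o(n)$, $K\to\infty$ and $\log K=o(L)$.
\begin{enumerate}[label=(\roman*),nosep]
\item With the matrix $\VA_1$, the line decoder has risk at most
$(1-mK/n)_++4\eps+o(1)$.
\item Let $0<q<1$ and $\beta>0$. There are $\alpha,\gamma>0$, depending on $n$ but
not on the signal, such that the same bound holds for $\widehat S=\supp(\Vu)$,
where $\Vu$ is the first component of any global minimizer of \eqref{eq:mp} with
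$p=2$ and $\VA=\VA_\gamma$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:array}. No upper bound on the size of the spikes
is needed.

\begin{remark}\label{rem:exact}
Suppose in addition that $\log s=o(\min\{K,L\})$. Then $n/K$ is also the threshold
for exact recovery with probability tending to one. For sufficiency, cover the
fewer than $N$ leftover coordinates by one more block, padded with zeros, and note
that the bound \eqref{eq:bad} on the expected number of failing blocks tends to
zero. For necessity, note that an exact decoder can be made to return at most $s$
indices, and then has vanishing risk.
\end{remark}

\subsubsection{Computational Complexity}

Applying $\VA_\gamma$ costs $O(n)$ operations. The line decoder costs $O(m)$
operations and look-ups in the permutation. On the blocks that the proof calls
good, it returns the support of every global minimizer in
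Theorem~\ref{thm:array}(ii), and the other blocks contribute $o(1)$ to the risk.
The optimal risk is thus reached without a matrix inversion or an iterative solver.

\subsection{Incoherent Matrices}

The coherence $\operatorname{coh}(\VB)$ is the largest modulus of the cosine
between two distinct columns of $\VB$. In \cite{KMN21} it is used to assess the
augmented matrix $(\Id+\VA\VA^\top/\beta)^{-1/2}\VA$, whose coherence tends to that
of $(\VA\VA^\top)^{-1/2}\VA$ as $\beta\to0$. Small coherence turns out to have a
price under noise folding.

\begin{theorem}\label{thm:coh}
Let $\nu$ be admissible, $s=o(n)$, $m=o(n)$ and $m=O(n/d)$. Let
$\VA\in\R^{m\times n}$ have rank $m$, and suppose that
$\VB=(\VA\VA^\top)^{-1/2}\VA$ satisfies
\[
  \max_j\|\Vb_j\|_2^2\le(1+o(1))\frac mn,\qquad \operatorname{coh}(\VB)\to0 .
\]
If $m\le(1-\eps_0)\,m_{\rm cl}$ for a fixed $\eps_0>0$, then every decoder has risk
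at least $1-o(1)$. The same holds for random matrices that satisfy these hypotheses
with probability tending to one.
\end{theorem}

The proof is in Section~\ref{app:coh}. The theorem applies to matrices with i.i.d.\
$\mathcal N(0,1/m)$ entries when $\log n\ll m\ll n$. Indeed, with probability
tending to one, $\|\frac mn\VA\VA^\top-\Id\|=o(1)$ and all entries of
$\VA^\top\VA-\Id$ are uniformly $o(1)$.

\section{Examples}

With $x=d/K$, the ratio between the classical prediction and the true threshold is
\[
  \frac{m_{\rm cl}}{n/K}=\frac{2\sigma^2\,\I(x)}{x^2},
  \qquad\text{where}\qquad\frac{\I(x)}{x}=\frac Ld .
\]
It equals one for Gaussian noise. For any other admissible law, the analytic
function $\Lambda''$ is strictly decreasing on $[0,\infty)$, so the ratio exceeds
one for every $x>0$.

\paragraph{Large Spikes.}
If $d\gg L$, then $x\to0$ and $n/K\sim m_{\rm cl}$. Only the variance of the noise
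matters.

\paragraph{Generalized Gaussian Noise.}
For the density proportional to $e^{-|t|^p}$ with $2<p<\infty$, Laplace's method
gives $\I(x)\sim x^p$ as $x\to\infty$. If $L^{1/p}\ll d\ll L$, the threshold is
therefore
\[
  m\sim n\,(L/d^p)^{1/(p-1)},\qquad\text{that is,}\qquad
  d\sim(n/m)^{1-1/p}\,L^{1/p}.
\]

\paragraph{Uniform Noise.}
On $[-1,1]$ we have $\sigma^2=1/3$ and the parametrization
\[
  x=\coth\theta-\frac1\theta,\qquad
  \I(x)=\theta x-\log\frac{\sinh\theta}{\theta}.
\]
The following table evaluates these formulas in the range $d\asymp L$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\theta$ & $1$ & $3$ & $10$ & $100$\\
\midrule
$d/L$ & $2.06$ & $0.83$ & $0.45$ & $0.23$\\
$K/L$ & $6.60$ & $1.24$ & $0.50$ & $0.23$\\
$m_{\rm cl}/(n/K)$ & $1.03$ & $1.20$ & $1.64$ & $2.92$\\
\bottomrule
\end{tabular}
\end{center}
If $1\ll d\ll L$, then $x\to1$ and $K\sim d$. A binary matrix with $(1+o(1))n/d$
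rows then achieves vanishing risk. By Theorem~\ref{thm:coh}, a Gaussian matrix with
$Cn/d$ rows has risk at least $1-o(1)$, for every constant $C$ and every decoder.

\section{Discussion}

Under the assumptions of Theorem~\ref{thm:main}, one measurement can monitor
asymptotically $K$ coordinates and no more. For $\log K=o(L)$, the quadratic noise
penalty chosen in \cite{KMN21} loses nothing to first order, provided that the
matrix is adapted to the noise. Several questions remain.

First, we assume $K\to\infty$. For bounded $K$ the length of a line can no longer be
rounded without loss, and we do not know the optimal risk.

Second, Remark~\ref{rem:exact} covers exact recovery only for small $s$. If $s$ is
a power of $n$, the long lines must locate a spike with polynomially small error
probability, and their cost is no longer negligible.

Third, Theorem~\ref{thm:array}(ii) concerns global minimizers for one family of
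matrices. It does not say that $p=2$ is best for every matrix, nor that the
thresholding iterations of \cite{KMN21} reach these minimizers.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

For $\zeta>0$ let $\VH(\Vt)=\zeta\Id+\sum_je^{-t_j}\Va_j\Va_j^\top$. The function
$\log\det\VH(\Vt)+\tau\sum_jt_j$ is coercive on $[0,\infty)^n$. At a minimizer, the
numbers $e^{-t_j}\Va_j^\top\VH^{-1}\Va_j$ are at most $\tau$, with equality if
$t_j>0$. Their sum is at most $m$. Hence $w_j=e^{-t_j/2}$ differs from one for at
most $m/\tau$ indices, and
\[
  w_j^2\,\Va_j\Va_j^\top\preceq\tau\,(\zeta\Id+\VA\VW^2\VA^\top)
  \qquad\text{for all }j .
\]
Both properties pass to a limit point of $\VW$ as $\zeta\to0$. For this limit, every
unit vector in the row space of $\VA\VW$ has entries of modulus at most
$\sqrt\tau$. This is the bound $\|\Vb_j\|_2^2\le\tau$. \qed

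\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

We use two published results.
\begin{itemize}
\item \emph{Partition theorem} \cite[Corollary 1.5]{MSS15}. If
$\sum_j\Vb_j\Vb_j^\top=\Id$ and $\|\Vb_j\|_2^2\le\tau$ for all $j$, then for each
integer $r\ge1$ the indices can be partitioned into $r$ sets $T$, each with
$\|\VB_T\VB_T^\top\|\le(r^{-1/2}+\tau^{1/2})^2$.
\item \emph{Nemirovski's inequality} \cite{DGVW10}. Independent centered random
vectors $\Vx_l$ satisfy $\E\|\sum_l\Vx_l\|_4^2\le3\sum_l\E\|\Vx_l\|_4^2$.
\end{itemize}
We also need three lemmas about the noise. The first concerns its tilts.

\begin{lemma}\label{lem:tilt}
Let $|x|<\omega$ and $\theta=\I'(x)$, and let $v'$ have the density
$e^{\theta t-\Lambda(\theta)}f(t)$. Then $\E v'=x$, and $\theta v'-\Lambda(\theta)$
has mean $\I(x)$ and variance at most $2\I(x)$. Moreover, $v'$ can be coupled with
$v\sim\nu$ so that $\E(v'-v)^2\le Cx^2$.
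\end{lemma}

\begin{proof}
By symmetry assume $\theta\ge0$. The means follow from $\Lambda'(\theta)=x$. The
variance is $\theta^2\Lambda''(\theta)$, and (c) gives
$\I(x)=\int_0^\theta t\Lambda''(t)\,dt\ge\theta^2\Lambda''(\theta)/2$.

If $\theta\ge1$, then $x\ge\Lambda'(1)$, and the independent coupling gives
$\E(v'-v)^2\le x^2+2\sigma^2\le Cx^2$. For $t\in[0,1]$, let $f_t$ and $F_t$ be the
density and distribution function of the tilt with parameter $t$, and let
$\bar F_t=\min\{F_t,1-F_t\}$. Since $F_t$ and $1-F_t$ are log-concave,
\[
  f_t\ge2f_t\big(F_t^{-1}(1/2)\big)\,\bar F_t\ge c\,\bar F_t ,
\]
where $c$ is uniform in $t$ by continuity. The derivative $\partial_tF_t(y)$ is the
covariance, under the tilt, of the variable and the indicator that it is at most
$y$. H\"older's inequality thus gives $|\partial_tF_t|\le C\bar F_t^{3/4}$. It
follows that
\[
  |\partial_tF_t^{-1}(u)|\le C\min\{u,1-u\}^{-1/4},
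\]
which is square integrable on $(0,1)$. For $\theta\le1$ the quantile coupling
therefore satisfies $\E(v'-v)^2\le C\theta^2$. Finally,
$\theta\le x/\Lambda''(1)$.
\end{proof}

The other two lemmas concern translations.

\begin{lemma}\label{lem:KL}
If $\omega=\infty$, the relative entropy $D(h)=\E[V(v+h)-V(v)]$ of the law of $v+h$
with respect to $\nu$ satisfies $D(h)\le C\,\I(2h)$ for all $h\in\R$.
\end{lemma}

\begin{proof}
Let $|h|\le1$. By symmetry,
\[
  2D(h)=\int\big(V(t+h)-V(t)\big)\big(f(t)-f(t+h)\big)\,dt .
\]
Since $|f(t)-f(t+h)|\le|V(t+h)-V(t)|\,(f(t)+f(t+h))$, convexity and (b) give
\[
  D(h)\le\E\big(V(v+h)-V(v)\big)^2\le h^2\,\E V(|v|+2)^2\le Ch^2 .
\]
This is at most $C\I(2h)$ by \eqref{eq:mono}.

If $2\theta$ is a subgradient of $V$ at $x$, then
$\E e^{\theta(v-x)}\le e^{-V(x)/2}\,\E e^{V(v)/2}$. Hence $V(x)\le2\I(x)+C$. For
$|h|\ge1$ we obtain
$D(h)\le\frac12\E V(2v)+\frac12V(2h)\le C+\I(2h)\le C'\I(2h)$.
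\end{proof}

If $\omega<\infty$, every non-zero translation has infinite relative entropy. We
then decompose $\nu$ into smooth pieces.

\begin{lemma}\label{lem:mix}
\begin{enumerate}[label=(\roman*),nosep]
\item There is a random pair $(\phi,G)$, consisting of a Lipschitz function
$\phi\ge0$ with $\int\phi^4=1$ and an integer $G\ge0$, such that
\[
  \E\phi^4=f\ \text{a.e.},\qquad \PP(G\ge k)=2^{-k}\ \ (k\ge0),\qquad
  \|\phi'\|_{L^4}\le C\,4^G .
\]
\item Let $\Vx$ have independent entries with densities $\phi_j^4$, where
$\phi_j\ge0$ is Lipschitz. For a vector $\Vh$ put $t_j=|h_j|\,\|\phi_j'\|_{L^4}$.
Then, for all $a>0$ and all Borel sets $E$,
\[
  \PP(\Vx+\Vh\in E)\le e^a\,\PP(\Vx\in E)+16\|\Vt\|_4^4
  +\exp\big(225\|\Vt\|_2^2-a\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Khintchine's representation of symmetric unimodal laws, $v=RU$ with $U$
uniform on $(-1,1)$ and $R>0$ independent of $U$. Since $R\ge|v|$ and $f$ is
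bounded, $\E R^{-1/2}<\infty$.

Choose a Lipschitz function $\chi\ge0$, supported in $[-1,1]$, with
$\sum_{l\in\mathbb Z}\chi(\cdot-l)^4=1$. Split the density of $U$ into the pieces
$\frac12\chi(\operatorname{artanh}t-l)^4$. On the support of the $l$-th piece, the
derivative of $\operatorname{artanh}$ is of order $e^{2|l|}$. This piece therefore
has mass of order $e^{-2|l|}$. After normalization and dilation by $R$, it has the
form $\phi^4$ with $J:=\|\phi'\|_{L^4}\le Ce^{2|l|}/R$. Drawing $l$ according to the
masses gives $\E\phi^4=f$ and $\E J^{1/2}<\infty$.

Thus $\PP(J\ge t)\le Ct^{-1/2}$. A quantile coupling provides a variable $U'$,
uniform on $(0,1)$, with $J\le C/U'^2$. Take $G=\lfloor\log_2(1/U')\rfloor$.

(ii) Drop the index $j$ and put $\tilde\phi=\phi(\cdot-h)$, so that
$\|\tilde\phi-\phi\|_{L^4}\le t$. The set $Z=\{\tilde\phi>2\phi\}$ satisfies
$\int_Z\tilde\phi^4\le16t^4$. Outside $Z$ we have
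$|\tilde\phi^4-\phi^4|\le15\phi^3|\tilde\phi-\phi|$. With $0/0=0$, the truncated
likelihood ratio $\rho=(\tilde\phi/\phi)^4\,\mathbf 1_{Z^c}$ thus obeys
\[
  \int\rho^2\phi^4
  =\int_{Z^c}\frac{(\tilde\phi^4-\phi^4)^2}{\phi^4}
   +1-2\int_Z\tilde\phi^4+\int_Z\phi^4
  \le1+225\int\phi^2(\tilde\phi-\phi)^2\le1+225t^2 .
\]
Let $\varrho=\prod_j\rho_j(x_j)$. Then
$\PP(\Vx+\Vh\in E)\le16\|\Vt\|_4^4+\E[\varrho\,\mathbf 1_E(\Vx)]$, and it remains to
use $\varrho\le e^a+e^{-a}\varrho^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
We may assume $\Va_i\ne0$. By \eqref{eq:budget},
\begin{equation}\label{eq:small}
  \I(\bar x)\le4\tau L=o(L),\qquad\text{and in particular}\qquad\bar x<\omega .
\end{equation}
All estimates below are uniform in $\VA$, $\VW$, $i$ and $E$.

\emph{Step 1: reserving coordinates.}
Fix an integer $r>1+1/\delta$, and let $T$ be one of the $r$ sets in the partition
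theorem. The matrices belonging to the $r$ sets sum to $\Id$, and each has norm at
most $1/r+o(1)$. Hence $\|\VB_T\VB_T^\top-\Id/r\|\to0$. Put
$U=[n]\setminus(T\cup\{i\})$ and $\VS=\VB_U\VB_U^\top$. For large $n$,
\[
  \|(\VB_T\VB_T^\top)^{-1}\|\le2r,\qquad\|\VS^{-1}-\Id\|\le\delta .
\]
Let $\VQ\in\R^{n\times n}$ have the entries
$\Vb_j^\top(\VB_T\VB_T^\top)^{-1}\Vb_l$ in the rows $j\in T$, and zero rows
elsewhere. Then
\begin{equation}\label{eq:Q}
  \VB\VQ=\VB,\qquad\|\VQ\Ve_l\|_2^2\le2r\tau,\qquad
  \|\VQ\Ve_l\|_\infty\le2r\tau\qquad(l\in[n]).
\end{equation}

\emph{Step 2: spreading the spike.}
Set $z_j=d\,\Vb_j^\top\VS^{-1}\Vb_i$ for $j\in U$, and $z_j=0$ otherwise. Then
\[
  \VB\Vz=d\Vb_i,\qquad
  \|\Vz\|_2^2=d^2\,\Vb_i^\top\VS^{-1}\Vb_i\le(1+\delta)d^2\tau,\qquad
  \|\Vz\|_\infty\le\bar x .
\]
Put $\Vx=\VW\Vz$. Since $\ker\VB=\ker\VA\VW$ and $w_i=1$, we have $\VA\Vx=d\Va_i$.
By \eqref{eq:mono} and \eqref{eq:budget},
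\[
  \sum_j\I(x_j)\le\frac{\I(\bar x)}{\bar x^2}\,\|\Vz\|_2^2\le(1-3\eps)L .
\]

\emph{Step 3: tilting the noise.}
Independently for each $j$, couple $v_j$ with a tilted variable $v_j'$ of mean
$x_j$ and parameter $\theta_j$, as in Lemma~\ref{lem:tilt}. If $x_j=0$, in
particular if $j\in T$, then $v_j'=v_j$. The law of $\Vv'$ has log-density
$\sum_{j\in U}(\theta_jv_j'-\Lambda(\theta_j))$ with respect to that of $\Vv$. Let
$\Omega$ be the event that this sum is at most $(1-2\eps)L$. Its mean is at most
$(1-3\eps)L$ and its variance is at most $2L$. Hence
\begin{equation}\label{eq:untilt}
  \PP(\Omega^c)\to0,\qquad
  \PP(\VA\Vv'\in E,\ \Omega)\le e^{(1-2\eps)L}\,\PP(\VA\Vv\in E).
\end{equation}
Write $\Vv'=\Vv+\Vx+\VW\Veta$, with $\eta_j=0$ if $w_j=0$. The $\eta_j$ are
independent and centered, and $\E\eta_j^2\le Cz_j^2$. Put $\Vg^0=-\VQ\Veta$. By
\eqref{eq:Q} we have $\|\VQ\Ve_l\|_4^2\le(2r\tau)^{3/2}$. Orthogonality,
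Nemirovski's inequality and $d\tau\le\bar x/\delta$ give
\begin{equation}\label{eq:g0}
  \E\|\Vg^0\|_2^2\le C\tau\|\Vz\|_2^2\le C\bar x^2,\qquad
  \E\|\Vg^0\|_4^2\le C\tau^{3/2}\|\Vz\|_2^2\le C\tau^{1/2}\bar x^2 .
\end{equation}

\emph{Step 4: reduction to an exact correction.}
We shall construct a $\sigma$-algebra $\mathcal H$, for which the pairs
$(v_j,v_j')_{j\notin T}$ are measurable, and an $\mathcal H$-measurable vector $\Vg$
supported in $T$. They will satisfy $\VB\Vg=-\VB\Veta$ and, for all Borel sets $E'$,
\begin{equation}\label{eq:corr}
  \PP(\Vv'+\VW\Vg\in E'\mid\mathcal H)
  \le e^{\eps L}\,\PP(\Vv'\in E'\mid\mathcal H)+\Delta ,
\end{equation}
where $\Delta\in[0,1]$ does not depend on $E'$ and tends to zero in probability.

This implies the claim. Indeed, $\VA\VW(\Veta+\Vg)=0$, so
$\VA(\Vv'+\VW\Vg)=\VA\Vv+d\Va_i$. Since $\Omega\in\mathcal H$, integrating
\eqref{eq:corr} over $\Omega$ gives
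\[
  \PP(\VA\Vv+d\Va_i\in E)
  \le\PP(\Omega^c)+e^{\eps L}\,\PP(\VA\Vv'\in E,\ \Omega)+\E\Delta ,
\]
and \eqref{eq:hidden} follows from \eqref{eq:untilt}.

\emph{Step 5: the correction for $\omega=\infty$.}
Let $\mathcal H$ be generated by $(v_j,v_j')_{j\notin T}$, and let $\Vg=\Vg^0$. By
\eqref{eq:g0}, $\|\Vg\|_\infty\le\bar x/2$ with probability tending to one. On this
event, Lemma~\ref{lem:KL}, \eqref{eq:mono} and \eqref{eq:small} bound the
conditional relative entropy of the translation by
\[
  \mathcal D=\sum_{j\in T}D(w_jg_j)\le C\,\frac{\I(\bar x)}{\bar x^2}\,\|\Vg\|_2^2
  =O_\PP(\I(\bar x))=o_\PP(L).
\]
Under the translated law, the positive part of the log-likelihood ratio has mean at
most $\mathcal D+1$. Markov's inequality gives \eqref{eq:corr} with
$\Delta=\min\{1,(\mathcal D+1)/(\eps L)\}$.

\emph{Step 6: the correction for $\omega<\infty$.}
For $j\in T$, draw independent pairs $(\phi_j,G_j)$ as in Lemma~\ref{lem:mix}(i),
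and then draw $v_j$ from the density $\phi_j^4$. Let $\mathcal H$ be generated by
these pairs and by $(v_j,v_j')_{j\notin T}$. A coordinate with large $G_j$ tolerates
only a very small translation, so we pass its share on to other coordinates. For
$k\ge0$ and $j\in T$ put
\[
  \mu_j^k=\begin{cases}1,&G_j<k,\\2,&G_j=k,\\0,&G_j>k,\end{cases}
\]
and put $\mu^k_j=1$ for $j\notin T$. Define
\[
  \Vg^{k+1}=\VQ\,(\Vg^k-\Vmu^k\circ\Vg^k),\qquad
  \Vg=\sum_{k\ge0}\Vmu^k\circ\Vg^k .
\]
The sum is finite, because $\Vg^{k+1}=0$ once $k>\max_jG_j$. By \eqref{eq:Q},
$\VB\Vg^k=\VB(\Vmu^k\circ\Vg^k)+\VB\Vg^{k+1}$. Summing over $k$ gives
$\VB\Vg=\VB\Vg^0=-\VB\Veta$.

The vector $\Vg^k$ is determined by $\Veta$ and the variables $\min\{G_j,k\}$. Given
these, the numbers $1-\mu_j^k$ are independent, and each is either zero or a fair
sign. Hence
\begin{equation}\label{eq:contract}
  \E\|\Vg^{k+1}\|_2^2\le2r\tau\,\E\|\Vg^k\|_2^2 .
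\end{equation}
Let $t_j=|w_jg_j|\,\|\phi_j'\|_{L^4}$ for $j\in T$. Since $\mu_j^k\ne0$ implies
$G_j\le k$, we have $t_j\le C\sum_k4^k|g_j^k|$. Now \eqref{eq:g0},
\eqref{eq:contract}, $\bar x<\omega$ and $\tau\to0$ yield
\[
  \E\|\Vt\|_2\le C\sum_{k\ge0}4^k(2r\tau)^{k/2}\le C,\qquad
  \E\|\Vt\|_4\le C\tau^{1/4}+C\sum_{k\ge1}4^k(2r\tau)^{k/2}\to0 .
\]
Lemma~\ref{lem:mix}(ii), applied conditionally on $\mathcal H$ with
$a=\eps L\to\infty$, gives \eqref{eq:corr}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:risk}}\label{app:risk}

Fix $s$ disjoint groups of $n_1=\lfloor n/s\rfloor$ coordinates. Independently in
each group, place one spike of value $d$ uniformly at random. Consider a group
$\Gamma$ and condition on the spikes in the other groups, which only translate the
data. For $i\in\Gamma$, let $E_i$ be the set of untranslated data for which
$\widehat S\cap\Gamma=\{i\}$. These sets are disjoint, so
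$\sum_i\PP(\VA\Vv\in E_i)\le1$. If $\Gamma$ contains $n_\Gamma$ exceptional indices,
\eqref{eq:hidden} bounds the probability of decoding $\Gamma$ correctly by
\[
  \frac1{n_1}\sum_{i\in\Gamma}\PP(\VA\Vv+d\Va_i\in E_i)
  \le\frac{n_\Gamma+e^{(1-\eps)L}}{n_1}+o(1)=\frac{n_\Gamma}{n_1}+o(1).
\]
Each wrongly decoded group contributes at least one error. Sum over the groups and
use $sn_1\sim n$. \qed

\subsection{Proof of Theorem~\ref{thm:array}}\label{app:array}

\emph{Part (i).}
For large $n$ we have $N/M\ge k/(1+\eps)\ge(1-4\eps)K$, and
$N=O(K^2)=e^{o(L)}=o(n)$. The blocks cover at least $\min\{mN/M,n\}-N$ coordinates.
A given spike is therefore unmeasured with probability at most
$(1-mK/n)_++4\eps+o(1)$. It remains to show that the blocks contribute $o(s)$ errors
in expectation.

Call a block \emph{good} in either of the following cases:
\begin{itemize}[nosep]
\item it has no spike, and all noise sums along short lines have modulus at most
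$(1-\eps)d$;
\item it has one spike, and all noise sums along lines have modulus at most
$\eps d/4$.
\end{itemize}
The line decoder makes no error on a good block.

By Chernoff's bound, the noise sum along a short line exceeds $(1-\eps)d$ in
modulus with probability at most $2\exp(-k\,\I((1-\eps)d/k))$. By \eqref{eq:mono}
and \eqref{eq:K},
\[
  k\,\I\Big(\frac{(1-\eps)d}k\Big)\ge(1-\eps)^2\,\frac Kk\,L\ge(1+\eps)L .
\]
By the last bound in \eqref{eq:mono}, the noise sum along any line exceeds
$\eps d/4$ in modulus with probability at most $2e^{-cd^2/K}$. We claim that
$d^2/K\ge c\min\{K,L\}$. To see this, fix $x_1\in(0,\omega)$. If $d/K\ge x_1$, then
$d^2/K\ge x_1^2K$. Otherwise \eqref{eq:mono} gives $L\le(d^2/K)\,\I(x_1)/x_1^2$.

The expected number of blocks with several spikes is at most $s^2N/n=sNe^{-L}$.
There are at most $n=se^L$ short lines, and at most $s$ blocks with one spike. The
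expected number of blocks that are not good is thus at most
\begin{equation}\label{eq:bad}
  s\,\big(Ne^{-L}+2e^{-\eps L}+2Me^{-c\min\{K,L\}}\big).
\end{equation}
Since $\log K=o(\min\{K,L\})$, this is $o(s/N)$. Each such block contributes at most
$N$ errors, which proves (i).

\medskip
\emph{Part (ii).}
Choose $Y=Y(n)$ with $\PP(\|\Vv\|_2>Yd)\le n^{-2}$. The exceptional event contributes
$o(1)$ to the risk, so assume $\|\Vv\|_2\le Yd$. The functional \eqref{eq:mp}
decouples over the blocks, and its minimizers vanish on unmeasured coordinates. It
suffices to choose $\alpha$ and $\gamma$ so that every minimizer has the correct
support on every good block.

Fix such a block, and let $\Vx=\Vu^\dagger+\Vv\in\R^N$ be its noisy signal.
Minimizing over the second variable, as in \cite{GN16,KMN21}, leaves
\[
  \tfrac12(\Vu-\Vx)^\top\varphi(\VA^\top\VA)(\Vu-\Vx)+\tfrac\alpha q\|\Vu\|_q^q,
  \qquad\varphi(t)=\frac{\beta t}{\beta+t}.
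\]
Let $\VP_1$, $\VP_2$ and $\VP_0$ be the projections that average over short lines,
over long lines and over the block. Then $\VP_1\VP_2=\VP_2\VP_1=\VP_0$ and
$\VA^\top\VA=k\VP_1+\gamma^2h\VP_2$. Hence
$\varphi(\VA^\top\VA)=\varphi(k)\VP_1+\VE$, where
\begin{equation}\label{eq:E}
  \VE=\varphi(\gamma^2h)(\VP_2-\VP_0)
  +\big(\varphi(k+\gamma^2h)-\varphi(k)\big)\VP_0,
  \qquad0\preceq\VE\preceq\gamma^2h\,\Id .
\end{equation}
Measure all vectors in units of $d$ and divide the functional by
$d^2\varphi(k)/k$. It becomes $F_0+F_1$, where
\[
  F_0(\Vu)=\tfrac12\|\VR(\Vu-\Vx)\|_2^2+\lambda\|\Vu\|_q^q,\qquad
  F_1(\Vu)=\frac{k}{2\varphi(k)}\,(\Vu-\Vx)^\top\VE\,(\Vu-\Vx),
\]
$\VR$ forms the sums along short lines, and $\lambda$ is proportional to $\alpha$.
The norm $\zeta$ of the Hessian of $F_1$ tends to zero with $\gamma$.

Let $H_r(w)=\frac12(w-r)^2+\lambda|w|^q$. By the formula for the proximal map of
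$|\cdot|^q$ \cite[Lemma 5.1]{BLR15}, zero minimizes $H_r$ if and only if
\[
  |r|\le\vartheta(\lambda):=\frac{2-q}{2-2q}\big(2\lambda(1-q)\big)^{1/(2-q)},
\]
and every minimizer lies within $\vartheta(\lambda)$ of $r$. Choose $\alpha$ so that
$\vartheta(\lambda)=1-\eps/2$, and choose $c_0\in(0,1-q]$ with
$\vartheta((1-c_0)\lambda)\ge1-\eps$.

Let $\Vu$ minimize $F_0+F_1$. We compare it with two vectors $\tilde\Vu$ and
$\Vu^\circ$. If the block has no spike, put $\tilde\Vu=\Vu^\circ=0$ and
$t=\|\Vu\|_1$. If it has a spike at $i$, let $r$ and $w$ be the sums of $\Vx$ and
$\Vu$ along the short line through $i$. Let $j$ maximize $|u_j|$ on that line, let
$w^\circ$ minimize $H_r$, and put
\[
  \tilde\Vu=w\Ve_j,\qquad\Vu^\circ=w^\circ\Ve_i,\qquad t=\sum_{l\ne j}|u_l| .
\]
In both cases $\|\Vu-\tilde\Vu\|_2\le2t$, $\|\Vu^\circ-\Vx\|_2\le Y+2$ and
$F_0(\tilde\Vu)\ge F_0(\Vu^\circ)$.

On a short line without a spike, the sum of $\Vx$ has modulus at most $1-\eps$. By
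the choice of $c_0$ and subadditivity of $|\cdot|^q$, setting $\Vu$ to zero on this
line lowers $F_0$ by at least $c_0\lambda\sum_l|u_l|^q$, with the sum taken over
the line. On the line of the spike, concavity and the maximality of $|u_j|$ give
$|w|^q\le|u_j|^q+q\sum_{l\ne j}|u_l|^q$. Together these bounds show that
\begin{equation}\label{eq:merge}
  F_0(\Vu)\ge F_0(\tilde\Vu)+c_0\lambda t^q .
\end{equation}
Comparison with $\Vu^\circ$ now yields
\begin{equation}\label{eq:compare}
  \big(F_0(\tilde\Vu)-F_0(\Vu^\circ)\big)+c_0\lambda t^q+F_1(\Vu)
  \le F_1(\Vu^\circ)\le\tfrac12\zeta(Y+2)^2 ,
\end{equation}
where all three terms on the left are non-negative. For small $\zeta$ we get
$t\le1$ and $\|\nabla F_1(\Vu)\|_2\le(2\zeta F_1(\Vu))^{1/2}\le\zeta(Y+2)$.
Comparison with $\tilde\Vu$ and \eqref{eq:merge} then give
\[
  c_0\lambda t^q\le F_1(\tilde\Vu)-F_1(\Vu)\le2\zeta(Y+3)\,t .
\]
For small $\zeta$ this forces $t=0$, so $\Vu=\tilde\Vu$. This settles blocks without
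a spike.

In a block with a spike, $|r|\ge1-\eps/4$ and $r$ has the sign of $u_i^\dagger$. The
gap $H_r(0)-\min H_r$ is non-decreasing in $|r|$ and positive at $|r|=1-\eps/4$. If
$wr\le0$, then $H_r(w)\ge H_r(0)$, which contradicts \eqref{eq:compare} for small
$\zeta$. So $w$ is non-zero and has the sign of $u^\dagger_i$.

Finally, $F_0(w\Ve_j)$ does not depend on the position $j$ on the short line. By
\eqref{eq:E}, $F_1(w\Ve_j)$ is a constant minus a positive multiple of
$w(\VP_2\Vx)_j$. In a good block this is minimized only at $j=i$. All smallness
conditions on $\zeta$ depend only on $q$, $\eps$ and $Y$, so one value of $\gamma$
serves all signals. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Lower bound.}
Fix $\eps\in(0,1/4)$, condition on $\VA$, and apply Lemma~\ref{lem:weights} with
$\tau=(1-4\eps)/K$. Take $\kappa=1$ and $\delta=\eps$ in
Proposition~\ref{prop:hide}. Then $\bar x\le d/K$, and \eqref{eq:mono} gives
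\[
  (1+\delta)\,d^2\tau\,\frac{\I(\bar x)}{\bar x^2}
  \le(1+\eps)\,\tau K^2\,\I(d/K)\le(1-3\eps)L .
\]
Thus \eqref{eq:hidden} holds for all but $m/\tau$ indices, uniformly in $\VA$. The
prior in Lemma~\ref{lem:risk} does not depend on $\VA$, so averaging over $\VA$
gives
\[
  \mathcal R_m\ge1-\frac{mK}{(1-4\eps)n}-o(1).
\]
As $\eps$ is arbitrary, the lower bound follows.

\medskip
\emph{Upper bound.}
By passing to subsequences, we may assume that either $K\le L^2$ or $K>L^2$ for all
$n$. The first case follows from Theorem~\ref{thm:array}(i). In the second case
$\I(d/K)=L/K\to0$, so $d^2\sim2\sigma^2KL$.

Fix $\eps\in(0,1/4)$ and form random blocks as in Section~\ref{sec:array}, now with
\[
  N=\lfloor\eps n/s\rfloor,\qquad M=\Big\lceil\frac N{(1-\eps)K}\Big\rceil .
\]
Since $sKL=o(n)$, we have $M\to\infty$ and $d^2=o(N)$. Measure the noisy signal
$\Vx\in\R^N$ of each block by a standard Gaussian matrix $\VG\in\R^{M\times N}$.
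From $\Vy=\VG\Vx$ compute $\Vz=\VG^\top\Vy/\|\Vy\|_2$. Return the index of the largest
$|z_j|$ if this value exceeds $(1+\eps/4)\sqrt{2L}$, and return nothing otherwise.

Put $\hat\Vx=\Vx/\|\Vx\|_2$. Given $\Vx$, the matrix
$\VG(\Id-\hat\Vx\hat\Vx^\top)$ is independent of $\Vy$. Hence
\[
  \Vz=\chi\,\hat\Vx+\Vg,\qquad\chi^2\sim\chi_M^2,\qquad
  \Vg\sim\mathcal N(0,\Id-\hat\Vx\hat\Vx^\top).
\]
Suppose that the block has at most one spike. Since $N\le e^L$, with probability
$1-o(1)$, uniformly in the signal,
\[
  \chi\sim\sqrt M,\qquad\|\Vg\|_\infty\le\sqrt{2L},\qquad
  \max_j|v_j|\le2\sigma\sqrt L,\qquad
  \sum_{j:\,u_j^\dagger=0}v_j^2\sim\sigma^2N ,
\]
where $j$ runs over the block. Away from the spike this gives
$|z_j|\le\sqrt{2L}+C\sqrt{L/K}$, which is below the threshold. At a spike $i$ we
have $|x_i|\ge(1-o(1))d$ and $g_i=O_\PP(1)$, so
\[
  |z_i|\ge(1-o(1))\frac{\sqrt M\,d}{\sqrt{\sigma^2N+d^2}}-O_\PP(1)
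  =(1-o_\PP(1))\sqrt{\frac{2L}{1-\eps}} .
\]
This is above the threshold. Each such block is therefore decoded correctly with
probability $1-o(1)$, and it never contributes more than two errors. There are $O(s)$
blocks, so these errors have expectation $o(s)$.

In expectation at most $\eps s$ spikes share a block with another spike, and their
blocks contribute at most $2\eps s$ errors. The fraction of unmeasured coordinates
is at most $(1-mK/n)_++2\eps+o(1)$. The risk is thus at most
$(1-mK/n)_++4\eps+o(1)$, and $\eps$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:coh}}\label{app:coh}

Apply Proposition~\ref{prop:hide} with $\VW=\Id$, $\tau=(1+o(1))m/n$ and
$\kappa=\delta$. Its hypotheses on $\VB$ hold for every $i$ when $n$ is large.
Since $d\tau$ is bounded, $\bar x=2\delta d\tau$ is uniformly small when $\delta$ is
small. By \eqref{eq:mono} and $d^2\tau\le(1-\eps_0+o(1))\,2\sigma^2L$, we can fix
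$\delta$ so that \eqref{eq:budget} holds with $\eps=\eps_0/6$.
Lemma~\ref{lem:risk} with $n_0=0$ gives the claim. For a random matrix, apply this
argument conditionally on each realization that satisfies the hypotheses. \qed

\begin{thebibliography}{99}

\bibitem{ASZ10} S.~Aeron, V.~Saligrama, and M.~Zhao.
Information theoretic bounds for compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem{ACE11} E.~Arias-Castro and Y.~C. Eldar.
Noise folding in compressed sensing.
\emph{IEEE Signal Process. Lett.}, 18, 2011.

\bibitem{BLR15} K.~Bredies, D.~A. Lorenz, and S.~Reiterer.
Minimization of non-smooth, non-convex functionals by iterative thresholding.
\emph{J. Optim. Theory Appl.}, 165, 2015.

\bibitem{BNST18} C.~Butucea, M.~Ndaoud, N.~A. Stepanova, and A.~B. Tsybakov.
Variable selection with Hamming loss.
\emph{Ann. Statist.}, 46, 2018.

\bibitem{CCF04} M.~Charikar, K.~Chen, and M.~Farach-Colton.
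Finding frequent items in data streams.
\emph{Theoret. Comput. Sci.}, 312, 2004.

\bibitem{CLMMPS15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{Proc. Innovations in Theoretical Computer Science}, 2015.

\bibitem{DLTB12} M.~A. Davenport, J.~N. Laska, J.~R. Treichler, and R.~G. Baraniuk.
The pros and cons of compressive sensing for wideband signal acquisition: noise
folding versus dynamic range.
\emph{IEEE Trans. Signal Process.}, 60, 2012.

\bibitem{DGVW10} L.~D\"umbgen, S.~A. van de Geer, M.~C. Veraar, and J.~A. Wellner.
Nemirovski's inequalities revisited.
\emph{Amer. Math. Monthly}, 117, 2010.

\bibitem{EMN76} R.~S. Ellis, J.~L. Monroe, and C.~M. Newman.
The GHS and other correlation inequalities for a class of even ferromagnets.
\emph{Comm. Math. Phys.}, 46, 1976.

\bibitem{GS20} Z.~Gao and S.~Stoev.
Fundamental limits of exact support recovery in high dimensions.
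\emph{Bernoulli}, 26, 2020.

\bibitem{GN16} M.~Grasmair and V.~Naumova.
Conditions on optimal support recovery in unmixing problems by means of
multi-penalty regularization.
\emph{Inverse Problems}, 32, 2016.

\bibitem{JHF11} L.~Jacques, D.~K. Hammond, and J.~M. Fadili.
Dequantizing compressed sensing: when oversampling and non-Gaussian constraints
combine.
\emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{KMN21} \v Z.~Kereta, J.~Maly, and V.~Naumova.
Computational approaches to non-convex, sparsity-inducing multi-penalty
regularization.
\emph{Inverse Problems}, 37:055008, 2021. arXiv:1908.02503.

\bibitem{MSS15} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: mixed characteristic polynomials and the Kadison--Singer
problem.
\emph{Ann. of Math.}, 182, 2015.

\bibitem{NP14} V.~Naumova and S.~Peter.
Minimization of multi-penalty functionals by alternating iterative thresholding and
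optimal parameter choices.
\emph{Inverse Problems}, 30:125003, 2014.

\bibitem{NT20} M.~Ndaoud and A.~B. Tsybakov.
Optimal variable selection and adaptive noisy compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{PAF15} S.~Peter, M.~Artina, and M.~Fornasier.
Damping noise-folding and enhanced support recovery in compressed sensing.
\emph{IEEE Trans. Signal Process.}, 63, 2015.

\bibitem{PS94} R.~M. Phatarfod and A.~Sudbury.
The use of a square array scheme in blood testing.
\emph{Statistics in Medicine}, 13, 1994.

\bibitem{PW11} E.~Price and D.~P. Woodruff.
$(1+\epsilon)$-approximate sparse recovery.
In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 2011.

\bibitem{WWR10} W.~Wang, M.~J. Wainwright, and K.~Ramchandran.
Information-theoretic limits on sparse signal recovery: dense versus sparse
measurement matrices.
\emph{IEEE Trans. Inform. Theory}, 56, 2010.

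\end{thebibliography}

\end{document}
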